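\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Tree Hash Modes with Leaves at All the Levels:\\ a Proof by One Divisibility Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a hash function that makes one call to its underlying function per block, has no padding overhead, and has blocks $d$ times as long as its digest, for an integer $d\geq 1$. Atighehchi showed that a tree mode built on it can hash a message of $l\geq 2$ blocks in $\lceil \log_{d+1}(l/2)\rceil+2$ parallel calls with $\lceil l/2\rceil$ processors. We derive this theorem, for all such $l$ and $d$ at once, from one divisibility rule on the positions of the blocks, which is the classical rule of multinomial-tree reduction. The proof needs no auxiliary tree, no recursion on the length and no pruning. A separate count shows that no hash tree is faster with $\lceil l/2\rceil$ processors. This lower bound holds for any number of processors when $d=1$, but can fail with more processors when $d>1$.
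\end{abstract}

\section{Introduction}

A tree hash mode shares the work on a message among several evaluations of a sequential hash function $f$. Its two costs are the parallel running time and the number of processors. Atighehchi and Rolland~\cite{AR15} optimized them over the trees whose leaves all lie at one depth. Atighehchi~\cite{Ati16} then allowed an input of $f$ to contain message blocks followed by digests, which is the \emph{kangaroo hopping} of Bertoni \emph{et al.}~\cite{Sakura}. His main theorem assumes that $f$ costs one unit of time per block and that a block holds $d$ digests. It states that $\lceil l/2\rceil$ processors can hash $l$ blocks in $\lceil\log_{d+1}(l/2)\rceil+2$ units.

We know of two proofs, both in~\cite{Ati16}. The first (Theorem~2 there) is for $d=1$. It builds a binary tree, rewrites it level by level, and schedules the result. The second (Theorem~5 there) is shorter, and is also used for SHAKE in~\cite[Theorem~1]{Shake}. It is a recursion whose step multiplies both the length and the number of processors by $d+1$. It therefore reaches the lengths $2(d+1)^k$, with $(d+1)^k$ processors. For any other length, the tree still has to be pruned and its processors and time recounted, a step left implicit there.

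The purpose of this note is to obtain the final computation directly. Its contents are as follows:
\begin{itemize}
\item We prove the theorem by naming each processor after the position of its first block. One divisibility test then says when the processor stops, and one remainder says where its digest goes. This rule is at once the tree and the schedule. The number of processors is right from the outset, and the exact time is read off a single inequality.
\item We prove that no hash tree is faster with $\lceil l/2\rceil$ processors, or with any number of them when $d=1$. The case $d=1$ is argued in a remark of~\cite{Ati16}. The proof of the main theorem does not use this result.
\item We observe that changing one constant in the rule gives the constructions of~\cite{Ati16} for $\lceil l/3\rceil$ processors and for a fixed number of processors.
\end{itemize}

What we simplify is the proof, which was already elementary. The tree is that of~\cite{Ati16}, and the rule is borrowed from parallel reduction, where it describes the binomial tree and its version in base $d+1$ (see, e.g., Moody \emph{et al.}~\cite{MFPP03}). The lower bound refines the usual fan-in argument of that field (see, e.g.,~\cite{CGGT06}).

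Section~\ref{sec:terms} fixes the vocabulary and the model, and Section~\ref{sec:trees} contains the proofs.

\section{Terminology and background}\label{sec:terms}

The inner function $f$ has blocks of $N_b$ bits and digests of $N_o$ bits, where $d=N_b/N_o$ is a positive integer. The message consists of the blocks $m_0,\ldots,m_{l-1}$, and we call $0,\ldots,l-1$ its \emph{positions}.

A \emph{hash tree} is an ordered rooted tree whose leaves are these blocks. Its other vertices are called \emph{nodes}. The value of a node is the image under $f$ of the concatenation of its children. The value of the root is the digest of the message, and the values of the other nodes are the \emph{chaining values}.

\subsection{Computation model}

We keep the model of~\cite{Ati16}. The processors are synchronous and share a memory, which holds the whole message at the start. An evaluation of $f$ \emph{absorbs} its input one block after another, and only the last block may be incomplete. Absorbing a block is one call to the underlying function. This call needs only the block and the current state, and occupies one processor for one \emph{unit of time}.

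Nothing else is charged. In particular, a digest is available as soon as the last block has been absorbed. As in the theorems of~\cite{Ati16}, padding and domain separation are neglected; Section~2.2 of that paper discusses how concrete functions approach this ideal.

\section{Trees with leaves at all the levels}\label{sec:trees}

\subsection{The construction, for every $d\geq 1$}

\begin{theorem}[Atighehchi~\cite{Ati16}]\label{thm:main}
Let $d\geq1$ and $l\geq2$. In the model above, a message of $l$ blocks has a hash tree that $\lceil l/2\rceil$ processors evaluate in exactly $\lceil\log_{d+1}(l/2)\rceil+2$ units of time.
\end{theorem}

\begin{proof}
Put $s_r=2(d+1)^r$. At each of the $\lceil l/2\rceil$ even positions $j$, a processor $P_j$ starts one evaluation of $f$. In the first two units it absorbs $m_j$ and, if it exists, $m_{j+1}$. Rounds $r=1,2,\ldots$ follow, under this rule:
\begin{quote}
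\emph{In round $r$, each running $P_j$ with $s_r\nmid j$ stops and sends its digest to $P_i$, where $i=j-(j\bmod s_r)$.}
\end{quote}
The receiver $P_i$ is still running, because $s_r\mid i$. Its senders are at those of
\[
i+s_{r-1},\quad i+2s_{r-1},\quad\ldots,\quad i+ds_{r-1}
\]
that are less than $l$. Their digests, in this order, fit in one block, which $P_i$ absorbs in one unit. (If there are fewer than $d$, the message has ended and $P_i$ receives nothing later.) Every $P_j$ with $j>0$ sends once, to a smaller position, so the evaluations form a hash tree with root $P_0$. Round $r$ has a sender, and $P_0$ receives in it, exactly when $s_{r-1}<l$, that is, when $r\leq\lceil\log_{d+1}(l/2)\rceil$. \qed
\end{proof}

\noindent\textbf{Example.} Let $d=2$ and $l=15$, so that $s_1=6$ and $s_2=18$. Write $c_j$ for the digest of $P_j$. Each column below is a processor, and each entry is one call.
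\[
\begin{array}{c|cccccccc}
\text{unit} & P_0 & P_2 & P_4 & P_6 & P_8 & P_{10} & P_{12} & P_{14}\\ \hline
1 & m_0 & m_2 & m_4 & m_6 & m_8 & m_{10} & m_{12} & m_{14}\\
2 & m_1 & m_3 & m_5 & m_7 & m_9 & m_{11} & m_{13} & \\
3 & c_2\|c_4 & & & c_8\|c_{10} & & & c_{14} & \\
4 & c_6\|c_{12} & & & & & & &
\end{array}
\]
The digest is $f(m_0\|m_1\|c_2\|c_4\|c_6\|c_{12})$, computed by $8$ processors in $4$ units.

\medskip
\noindent\textbf{Remark.} The statement in~\cite{Ati16} does not mention the condition $l\geq2$. A message of one block takes one processor and one unit. For $l=1$ the formula is thus exact if $d=1$, and only an upper bound if $d>1$.

\subsection{Optimality and other numbers of processors}

\noindent\textbf{Can another tree be faster?} It cannot with the same number of processors, as we see by counting the calls in two ways.

\begin{theorem}\label{thm:lower}
Let $d\geq 1$ and $l\geq2$. In the model above, evaluating any hash tree on $l$ blocks with at most $\lceil l/2\rceil$ processors takes at least $\lceil\log_{d+1}(l/2)\rceil+2$ units of time. If $d=1$, this holds for any number of processors.
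\end{theorem}

\begin{proof}
Suppose that the evaluation takes $T$ units and makes $n$ calls in the first one. One call cannot absorb the whole message, so $T\geq2$. Put $p=(d+1)^{T-2}$. We must show that $l\leq2p$.

All children have lengths divisible by $N_o$, so a block meets at most $d$ chaining values. Hence a call depends directly on at most $d+1$ earlier calls: one for its state and $d$ for its block. Every call leads to the last call of the root through a chain of such dependencies. For a call made after the first unit, this chain has at most $T-2$ links. The total number of calls is therefore at most
\[
n+\sum_{r=0}^{T-2}(d+1)^r=n+p+\frac{p-1}{d}.
\]
The first $n$ calls belong to distinct nodes. So at least $n-1$ chaining values are absorbed in addition to the message, and there are at least $l+(n-1)/d$ calls. Comparing the two counts gives
\[
l\leq 2p+(n-p)\Bigl(1-\frac1d\Bigr).
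\]
If $l>2p$, this forces $d>1$ and $n>p$, and then $l<n+p\leq2n-1$. Thus $l\leq 2n-2$, and the first unit uses $n>\lceil l/2\rceil$ processors, contrary to the hypothesis. \qed
\end{proof}

\noindent\textbf{What if each processor starts with $b$ blocks?} The proof of Theorem~\ref{thm:main} uses no property of the number $2$.

\begin{theorem}\label{thm:b}
Let $d\geq1$ and $1\leq b\leq l$ be integers. In the model above, a message of $l$ blocks has a hash tree that $\lceil l/b\rceil$ processors evaluate in exactly $\lceil\log_{d+1}(l/b)\rceil+b$ units of time.
\end{theorem}

\begin{proof}
Place a processor $P_j$ at each position $j$ divisible by $b$. In the first $b$ units it absorbs those of $m_j,\ldots,m_{j+b-1}$ that exist. Then apply the same rule and argument with $s_r=b(d+1)^r$. The condition $s_{r-1}<l$ now reads $r\leq\lceil\log_{d+1}(l/b)\rceil$. \qed
\end{proof}

Three choices of $b$ are worth recording.
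\begin{itemize}
\item \emph{Fewer processors.} Suppose that $2(d+1)^i<l\leq3(d+1)^i$ for an integer $i\geq0$. The time in Theorem~\ref{thm:main} is then $i+3$, and $b=3$ attains it with $\lceil l/3\rceil$ processors. This is the saving in Theorems~3 and~6 of~\cite{Ati16}.
\item \emph{A fixed number $P$ of processors.} For $b=\lceil l/P\rceil$ we have $l/b\leq P$. So $P$ processors suffice, and the time is at most $\lceil l/P\rceil+\lceil\log_{d+1}P\rceil$. This is the upper bound in Theorems~4 and~7 of~\cite{Ati16}.
\item \emph{More processors.} For $b=1$, the time is $\lceil\log_{d+1}l\rceil+1$ with $l$ processors. (Nodes of one block are also used in~\cite{Shake}.) If $d>1$ and $l=(d+1)^k$ with $k\geq1$, this is $k+1$, against $k+2$ in Theorem~\ref{thm:main}. For instance, when $d=2$, the value $f(m_0\|f(m_1)\|f(m_2))$ takes two units. For $d>1$, the description of the time of Theorem~\ref{thm:main} as optimal in~\cite{Ati16} therefore needs a restriction, such as the one in Theorem~\ref{thm:lower}.
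\end{itemize}

\end{document}
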